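# Observation-based Control Horizon Bounds from a Single LQR Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that re-solves a finite-horizon linear quadratic regulator (LQR) problem at every step applies one constant gain. We ask which horizons could have produced that gain when the terminal, state and input weights are all unknown. The plant is known and controllable, its state matrix is invertible, and the cost has no cross term. The compatible horizons are all those up to a threshold, which we call the depth of the gain.

Suppose that the plant has no eigenvalue outside the closed unit disc, and that the closed-loop poles are stable and keep a distance $\delta$ from the origin, the unit circle and the open-loop poles. We prove that a semidefinite test then finds the depth up to an additive constant depending only on $\delta$ and the state dimension. For arbitrary single-input plants, we characterize the gains that are optimal for every finite horizon: the return difference must split into a factor obeying Kalman's inequality and an antistable factor obeying the reverse inequality on average. Deciding this property is NP-hard for unstable plants, although Kalman's infinite-horizon condition can be checked in polynomial time.

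## I. Introduction

Qu, He and Duan [1] study an observer who reconstructs the LQR problem of a moving agent, including its control horizon. They identify the weights first and then fit the horizon by binary search. A constant gain is treated as the infinite-horizon case. However, an agent that re-plans at every step also shows a constant gain, whatever its horizon. This suggests a question: *how far ahead can the agent be planning, if we know one of its gains and none of its weights?*

The question also applies to an agent with a fixed deadline. Its gain at time $k$ is the first gain of a problem with horizon $N-k$, so an answer bounds the time remaining.

For the infinite horizon, Kalman [2] characterized the optimal single-input gains by a return difference inequality. Discrete-time versions appear in [3], [4], and a semidefinite formulation in [5]. Finite-horizon inverse methods [6]–[8] use trajectories generated by the time-varying sequence of gains. A re-planning agent never applies the later gains of its plan. The consistency equations then become bilinear, as in the recent identifiability study [9].

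Controller matching is the closest design problem. Di Cairano and Bemporad [10] seek predictive control weights that reproduce a given gain, and obtain convex programs by prescribing the later moves. Our test borrows this idea, but uses the prescribed moves only in an inequality. If a state-input cross term is allowed, every stabilizing gain is optimal [11], so the horizon becomes invisible. Without a cross term, the fake Riccati technique [12] gives a sufficient condition for a finite-horizon gain to be infinite-horizon optimal for other weights. The sensitivity results in [1], [13] vary the horizon while keeping the weights fixed.

To our knowledge, the set of horizons compatible with a given gain has not been studied. Our contributions are the following.

- In the final-state only setting, we give an exact test for every horizon and every gain of full row rank (Theorem 1).
- In the classic setting, under the spectral conditions of the abstract, a convex test determines the depth within a bounded error for any number of inputs (Theorem 2). For a fixed single-input plant under the same conditions, a finite positive depth is within a bounded error of an explicit settling time (Theorem 3).
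- We characterize infinite depth under those spectral conditions (Theorem 4), and for all single-input plants without them (Theorem 5). In the latter case the decision problem is NP-hard (Theorem 6).

Section II formulates the problem. Section III treats finite depth and Section IV infinite depth. Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries and Problem Formulation

### A. Model Description

The agent obeys
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m .$$
As in [1], $(A,B)$ is controllable, $A$ is invertible and $B$ has full column rank. The agent minimizes
$$x_N^THx_N+\sum_{k=0}^{N-1}(x_k^TQx_k+u_k^TRu_k),\qquad H,Q\succeq0,\quad R\succ0 .$$
Unlike [1], we allow $H$ to be singular. For $P\succeq0$, define
$$S(P)=R+B^TPB,\qquad \kappa(P)=S(P)^{-1}B^TPA,$$
$$\mathcal R(P)=Q+A^TP\,(A-B\kappa(P)).$$
The first optimal input is $u_0=-Kx_0$, where $K=\kappa(\mathcal R^{N-1}(H))$.

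For any gain $K$, write
$$F=A-BK,\qquad D(z)=I+K(zI-A)^{-1}B$$
for the closed-loop matrix and the return difference. Let $a$ and $\phi$ be the characteristic polynomials of $A$ and $F$, so that $\det D=\phi/a$. We write $\rho$ for the spectral radius, $\|\cdot\|$ for the spectral norm, and $\langle f\rangle$ for the mean of $f$ over the unit circle. A gain is stabilizing if $\rho(F)<1$.

We use several standard identities. For $P\succeq0$,
$$K=\kappa(P)\iff RK=B^TPF. \tag{1}$$
When (1) holds,
$$D(0)=S(P)^{-1}R,\qquad \det F=\det A\,\frac{\det R}{\det S(P)}\ne0. \tag{2}$$
With $x_+=Ax+Bu$, completing the square gives
$$x^TQx+u^TRu+x_+^TPx_+=x^T\mathcal R(P)x+\|u+\kappa(P)x\|^2_{S(P)}. \tag{3}$$

Let $P_*\succeq0$ be a fixed point of $\mathcal R$, with associated matrices $K_*,F_*,S_*$. Let $\mathcal R_*$ and $\kappa_*$ be the maps for the plant $(F_*,B)$ with state weight $0$ and input weight $S_*$. Whenever $P_*+\Delta\succeq0$, identity (3) gives
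$$\mathcal R(P_*+\Delta)=P_*+\mathcal R_*(\Delta),\qquad \kappa(P_*+\Delta)=K_*+\kappa_*(\Delta), \tag{4}$$
$$\mathcal R_*^M(\Delta)=(F_*^M)^T\Delta(I+W_M\Delta)^{-1}F_*^M,\qquad W_M=\sum_{j=0}^{M-1}F_*^jBS_*^{-1}B^T(F_*^j)^T. \tag{5}$$

### B. Problem Formulation

The observer knows $A$, $B$ and $K$ exactly. A horizon $N\ge1$ is *compatible* with $K$ if $K=\kappa(\mathcal R^{N-1}(H))$ for some $H,Q\succeq0$ and $R\succ0$. If $N\geq2$ is compatible, then so is $N-1$: replace $H$ by $\mathcal R(H)$.

**Problem 1 (Depth of a Gain).** Determine the supremum $d(K)\in\{0,1,\dots,\infty\}$ of the compatible horizons, with $d(K)=0$ if there is none.

The terminal weight can be eliminated. Since $A$ is invertible, each input sequence $u=(u_0,\dots,u_{M-1})$ determines one trajectory with $x_M=0$, namely $x_k=-\sum_{j=k}^{M-1}A^{k-j-1}Bu_j$. Along this trajectory, define
$$\mathcal T_M(u)=\sum_{k=0}^{M-1}(x_k^TQx_k+u_k^TRu_k)-x_0^TPx_0 .$$
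This quadratic form depends linearly on $(P,Q,R)$. For $M=0$, the condition $\mathcal T_M\succ0$ is void.

**Lemma 1.** *A symmetric matrix $P$ equals $\mathcal R^M(H)$ for some $H\succeq0$ if and only if $P\succeq\mathcal R^M(0)$ and $\mathcal T_M\succ0$.*

This is a form of the classical linear fractional solution of the Riccati recursion. Appendix A gives a proof.

## III. Compatible Horizon Identification

### A. Infinite Horizon Case

Call $K$ *stationary* if $K=\kappa(P)$ and $P=\mathcal R(P)\succeq0$ for some $Q\succeq0$ and $R\succ0$. For stabilizing gains, this is the usual notion of infinite-horizon optimality. Taking $H=P$ shows that stationary gains have infinite depth.

The next lemma is the known discrete-time Kalman condition [2]–[4]. Appendix B includes a proof because we also need a perturbed version.

**Lemma 2.** *A stationary gain satisfies $D^*S(P)D\succeq R$ on the unit circle, away from the poles. For $m=1$, this reads*
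$$|D(z)|^2\ge D(0)>0\qquad(|z|=1). \tag{6}$$
*Conversely, if $m=1$, (6) holds, and the rational function $D$ has no zero in $|z|>1$, then $K$ is stationary.*

### B. Final-state Only Setting

Here $Q=0$ and $H$ is free. Put $h_j=KA^{-j}B$.

**Theorem 1.** *Let $K$ have rank $m$. It is the first gain of a horizon-$N$ problem with $Q=0$, input weight $R=\Sigma^{-1}$ and some $H\succeq0$ if and only if $h_1\Sigma$ is symmetric and*
$$\sum_{j=1}^Nh_j\Sigma h_j^T\prec h_1\Sigma .$$
*For $m=1$, the condition is $h_1^2+\dots+h_N^2<h_1$.*

*Proof:* Appendix A.

For example, the integrator $A=B=1$ gives $0<K<1/N$.

### C. Classic LQR Setting

When $Q$ is unknown, the condition $P\succeq\mathcal R^M(0)$ is the obstacle to convexity. Its right side is a minimum over policies and is therefore concave in $(Q,R)$. We replace it by the cost of holding the observed gain fixed:
$$J_M=\sum_{j=0}^{M-1}(F^j)^T(Q+K^TRK)F^j .$$

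**Problem 2 (Convex Test for Horizon $N$).** Find $P=P^T$, $Q\succeq0$ and $R\succ0$ such that
$$RK=B^TPF,\qquad \mathcal T_{N-1}\succ0,\qquad P\succeq J_{N-1}.$$

This is a semidefinite feasibility problem. Let $\hat d(K)$ be the supremum of the feasible $N$, or $0$ if there is none. Feasibility at $N\geq2$ implies feasibility at $N-1$, because $J_M$ increases with $M$ and a trajectory ending at zero can be extended by a zero input. Binary search therefore finds $\min\{\hat d(K),N_{\max}\}$ with $O(\log N_{\max})$ tests.

The following assumption is used only where it is cited.

**Assumption 1.** We have $\rho(A)\le1$. For a given $\delta>0$, every eigenvalue $\lambda$ of $F$ satisfies $\delta\le|\lambda|\le1-\delta$ and has distance at least $\delta$ from the spectrum of $A$.

For integrator models, whose eigenvalues lie on the unit circle, every stabilizing gain of positive depth satisfies Assumption 1 for some $\delta$.

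**Theorem 2.** *Every plant and gain satisfy $\hat d(K)\le d(K)$. There is a constant $C(n,\delta)$ such that every plant and gain satisfying Assumption 1 obey*
$$\hat d(K)\le d(K)\le\hat d(K)+C(n,\delta).$$

*Proof:* Appendix D.

The error does not grow with the horizon, and no bound on the weights or their condition numbers is needed.

With one input, the depth has a direct interpretation. If $D(0)\le0$, then $d(K)=0$ by (2). For a stabilizing gain with $D(0)>0$, define its violation of (6) by
$$\varepsilon(K)=\max_{|z|=1}\frac{D(0)}{|D(z)|^2}-1 .$$
If $\varepsilon(K)\le0$, Lemma 2 gives $d(K)=\infty$. Otherwise, define the settling time
$$\tau(K)=\min\{M\ge0:\ \|F^M\|^2\le\varepsilon(K)\}.$$

**Theorem 3.** *Fix a single-input plant and $\delta>0$. There is a constant $C(A,B,\delta)$ such that*
$$|d(K)-\tau(K)|\le C(A,B,\delta)$$
*whenever Assumption 1 holds, $D(0)>0$ and $\varepsilon(K)>0$.*

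*Proof:* Appendix E.

## IV. Gains Compatible with Every Horizon

### A. Plants without Exponentially Unstable Modes

**Theorem 4.** *Under Assumption 1, $d(K)=\infty$ if and only if, for every $\epsilon>0$, there are $P,R\succ0$ with*
$$RK=B^TPF,\qquad F^TPF+K^TRK\preceq(1+\epsilon)P. \tag{7}$$

*Proof:* Appendix E.

A solution with $\epsilon=0$ makes $K$ stationary. Example 2 shows that, with two inputs, (7) can be solvable for every positive $\epsilon$ even though $K$ is not stationary.

### B. General Single-input Plants

The next result needs no stability assumption on the plant or the gain.

**Theorem 5.** *Let $m=1$. Then $d(K)=\infty$ if and only if there are factorizations into real monic polynomials,*
$$a=a_1a_2,\qquad \phi=\phi_1\phi_2,\qquad \deg a_i=\deg\phi_i\geq0,$$
*such that $D_i=\phi_i/a_i$ satisfy both of the following conditions:*

1. *All roots of $\phi_1$ lie in $|z|\le1$, and $|D_1(z)|^2\ge D_1(0)>0$ on the unit circle.*
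2. *All roots of $a_2$ lie in $|z|>1$, and $\langle|D_2|^2\rangle\le D_2(0)$.*

*Proof:* Appendix F.

The first factor comes from the running cost. The second describes unstable modes that the running cost ignores. The terminal weight can influence how those modes are controlled, however distant the deadline is.

If $\rho(A)\le1$, then $a_2=1$, and Lemma 2 gives the following.

**Corollary 1.** *If $m=1$ and $\rho(A)\le1$, a gain is compatible with every finite horizon if and only if it is stationary.*

For rational data, (6) can be checked in polynomial time, since it asks whether a univariate polynomial in $\operatorname{Re}z$ is nonnegative on $[-1,1]$. Theorem 5 also requires a choice of factors, and that choice is hard.

**Theorem 6.** *Given rational single-input data $(A,B,K)$, with $n$ part of the input, deciding whether $d(K)=\infty$ is NP-hard. This remains true when $a(z)=(z-2)^n$ and $K$ is stabilizing.*

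*Proof:* Appendix G.

In particular, approximating the depth within any finite error is NP-hard for general plants.

## V. Examples

**Example 1 (Logarithmic depth).** Consider the double integrator
$$A_0=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B_0=\begin{bmatrix}0\\1\end{bmatrix},\quad K_\eta=\begin{bmatrix}\tfrac12+\eta&\tfrac54+\eta\end{bmatrix}.$$
Here $\phi=z^2-(\tfrac34-\eta)z+\tfrac14$ and $D(0)=\tfrac14$. At $\eta=0$, we have $4|\phi|^2-|a|^2=(1+\operatorname{Re}z)/2$ on the unit circle, so $K_0$ is stationary.

For small $\eta>0$, inequality (6) fails at $z=-1$, and $\varepsilon(K_\eta)=\Theta(\eta)$. The poles are distinct and have modulus $\tfrac12$. Theorem 3 gives
$$d(K_\eta)=\log_4(1/\eta)+O(1)\qquad(\eta\downarrow0).$$
Thus one plant of order two already has gains of arbitrarily large finite depth.

**Example 2 (Every finite horizon, but not the infinite one).** Take the planar double integrator $A=\operatorname{diag}(A_0,A_0)$, $B=\operatorname{diag}(B_0,B_0)$, with
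$$K=\begin{bmatrix}K_0&L\\0&K_0\end{bmatrix},\qquad L=\begin{bmatrix}1&1\end{bmatrix}.$$
Then $D(0)=I/4$. If $K$ were stationary, (2) would give $S=4R$, and Lemma 2 would make $(2D(-1))^{-1}$ a contraction in the $R$-norm. This matrix is a nontrivial Jordan block with eigenvalue $1$, so that is impossible.

Rescaling the states and input of the second axis preserves the plant and replaces $L$ by $\eta L$, for any $\eta>0$. At $\eta=0$, (7) has a solution with $\epsilon=0$ and $R=I$. For every $\eta$, the matrix $KF^{-1}B=3I$ is symmetric, so this solution extends continuously to symmetric solutions $P_\eta$ of $B^TP_\eta=KF^{-1}$. Letting $\eta\to0$ and applying Theorem 4 gives $d(K)=\infty$.

**Example 3 (An unstable plant).** Let $A=2$, $B=1$ and $K=5/4$. This gain is stabilizing and violates (6). Nevertheless $\sum_jh_j^2=25/48<h_1=5/8$, so $d(K)=\infty$ by Theorem 1. With $R=1$, Problem 2 forces $P=5/3$, whereas $J_2\ge(25/16)^2$. Hence $\hat d(K)\le2$, and the condition $\rho(A)\le1$ cannot be dropped from Theorem 2.

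## VI. Conclusion

A single gain can bound the horizon of an LQR agent even when all weights are unknown. Under Assumption 1, a convex test locates the largest compatible horizon within a bounded error. For single-input plants, a factorization of the return difference decides whether any bound exists, and this decision is NP-hard in general.

The constants in Theorems 2 and 3 come from compactness and are not explicit. Finding numerical values for them, and settling the complexity of testing one prescribed finite horizon, remain open.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The case $M=0$ is immediate. For $M\geq1$, apply (3) at each step, using the value matrices of the problem with $H=0$. Stack the normalized deviations from its optimal feedback into a vector $\xi$. Then
$$\sum_{k<M}(x_k^TQx_k+u_k^TRu_k)=x_0^T\mathcal R^M(0)x_0+\|\xi\|^2,\qquad x_M=\Psi x_0+\Gamma\xi,$$
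where $\Psi$ is invertible by (2). Adding the terminal cost and minimizing over $\xi$ gives
$$\mathcal R^M(H)=\mathcal R^M(0)+\Psi^TY\Psi,\qquad Y=H(I+\Gamma\Gamma^TH)^{-1}\succeq0 .$$
With $Z=\Gamma^TH\Gamma$, we have $\Gamma^TY\Gamma=Z(I+Z)^{-1}\prec I$. Conversely, every $Y\succeq0$ with $\Gamma^TY\Gamma\prec I$ arises from
$$H=Y+Y\Gamma(I-\Gamma^TY\Gamma)^{-1}\Gamma^TY\succeq0.$$

Write the given matrix as $P=\mathcal R^M(0)+\Psi^TY\Psi$. The trajectories ending at zero are parametrized by $\xi$ through $\Psi x_0=-\Gamma\xi$. On them, $\mathcal T_M=\xi^T(I-\Gamma^TY\Gamma)\xi$. The lemma follows. ∎

For $Q=0$, Lemma 1 says that the matrices $\mathcal R^M(H)$ are exactly the $X$ satisfying
$$X\succeq0,\qquad X^{1/2}V_MX^{1/2}\prec I,\qquad V_M=\sum_{j=1}^MA^{-j}BR^{-1}B^T(A^{-j})^T. \tag{8}$$

*Proof of Theorem 1.* Put $P=\mathcal R^{N-1}(H)$, $X=\mathcal R(P)$ and $b=A^{-1}B\Sigma$. Since $Q=0$, identity (1) gives $\kappa(P)=b^TX$. We must therefore decide whether $K=b^TX$ for some $X$ satisfying (8) with $M=N$.

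If so, $h_1\Sigma=b^TXb$ is symmetric. The rank assumption makes $X^{1/2}b$ injective, so
$$\sum_{j=1}^Nh_j\Sigma h_j^T=KV_NK^T\prec b^TXb .$$
Conversely, under the stated conditions, take $X=K^T(h_1\Sigma)^{-1}K\succeq0$. Then $b^TX=K$. The nonzero eigenvalues of $V_NX$ are those of $(h_1\Sigma)^{-1}KV_NK^T$, and these are less than one. ∎

## Appendix B: Proof of Lemma 2

**Lemma 3.** *Let $m=1$, $\rho(F)<1$ and $D(0)=1/s>0$. Put $v(z)=(zI-F)^{-1}B$. Suppose that $E\succeq0$ satisfies*
$$s-|D|^{-2}+v^*Ev\ge0\qquad(|z|=1). \tag{9}$$
*Then there is $Q\succeq0$ such that the solution of $P-F^TPF=Q-E+K^TK$ satisfies $K=B^TPF$.*

*Proof.* Multiply the left side of (9) by $|\phi|^2$. The result is a nonnegative even trigonometric polynomial. Its degree is at most $n-1$, because the coefficient of $z^n$ is $s\phi(0)-a(0)=0$. By the Fejér–Riesz theorem, it is the squared modulus of a real polynomial of degree at most $n-1$.

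By controllability, the entries of $\phi v$ form a basis of such polynomials. The left side of (9) therefore equals $|cv|^2$ for a real row vector $c$. Set $Q=c^Tc$.

Evaluate the equation for $P$ on $v$, using $zv=Fv+B$ and $1/D=1-Kv$. This gives
$$B^TPB+2\operatorname{Re}(B^TPFv)=s-1+2\operatorname{Re}(Kv).$$
Comparing Fourier coefficients yields $(B^TPF-K)F^jB=0$ for all $j\geq0$. Controllability finishes the proof. ∎

*Proof of Lemma 2.* Apply the Hermitian version of (3) to $x=(zI-A)^{-1}Bu$. Since $x_+=zx$, we obtain $x^*Qx+u^*Ru=\|D(z)u\|_{S(P)}^2$. Together with (2), this proves necessity.

For the converse, if $K=0$ take $P=Q=0$. Otherwise, pass to the quotient by the unobservable subspace of $(K,A)$. The quotient has the same $D$, and its closed-loop poles are exactly the zeros of $D$. By hypothesis, these lie in $|z|<1$. Lemma 3 with $E=0$ gives $P,Q\succeq0$ that make the quotient gain stationary with $R=1$. Pulling both forms back along the quotient map makes $K$ stationary. ∎

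## Appendix C: Limits of Long Horizons

Neither Lemma 1 nor the arguments below use the rank of $B$, so they also apply to limit plants in which $B$ loses rank. Say that $X_0\succeq0$ *has a past* if there are $X_1,X_2,\ldots\succeq0$ with $X_j=\mathcal R(X_{j+1})$ for all $j$.

**Lemma 4.** *Let $(A_i,B_i)$ converge to a controllable pair. Let $R_i=I$, $N_i\to\infty$ and $P_i=\mathcal R_i^{N_i}(H_i)$.*

1. *If $B_i^TP_iB_i$ is bounded, then $Q_i$ is bounded.*
2. *If $Q_i$ converges, then $P_i$ is bounded, and every limit point of $P_i$ has a past for the limiting problem.*

*Proof.* Drop the index $i$. Let $(Z_k,U_k)$ be the matrix-valued optimal trajectory starting at $Z_0=B$. For $N\ge n$,
$$\sum_{k<n}(Z_k^TQZ_k+U_k^TU_k)\preceq B^TPB.$$
Also,
$$[Z_0,\dots,Z_{n-1}]=[B,\dots,A^{n-1}B]\,\mathcal U,$$
where $\mathcal U$ is block triangular, with identity diagonal blocks and off-diagonal blocks among the $U_k$. Thus $\mathcal U$ and its inverse are bounded. The controllability matrices converge to one of rank $n$, which proves the first claim.

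For $M\ge n$, the matrix $\mathcal R_i^M(H)$ is bounded by the cost of steering to zero in $n$ steps. This bound is uniform in $i$, $M$ and $H$. A diagonal subsequence of the matrices $\mathcal R_i^{N_i-j}(H_i)$, $j\geq0$, now supplies a past. ∎

We will use an elementary fact:

**(E)** If every eigenvalue of $T$ has modulus at least one, a sequence $LT^jx$ is square summable only if it is zero.

Indeed, its generating function $L(I-zT)^{-1}x$ vanishes at infinity and can have poles only in $|z|\le1$. Square summability excludes those poles.

The next lemma collects familiar facts about Riccati convergence; compare [14], [15].

**Lemma 5.** *The limit $P_*=\lim_M\mathcal R^M(0)$ exists and is a fixed point. For this fixed point:*

1. *$A=F_*$ on the spectral subspace of $F_*$ belonging to $|z|>1$.*
2. *If $X_0$ has a past, then for every $M$ we have $X_0-P_*=\mathcal R_*^M(\Delta_M)$ for some $\Delta_M\succeq0$.*
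3. *If $\rho(A)\le1$, then $P_*$ is the only matrix with a past.*

*Proof.* The sequence $\mathcal R^M(0)$ is nondecreasing and bounded, so it converges to a fixed point. From $P_*\succeq K_*^TRK_*+F_*^TP_*F_*$, every sequence $K_*F_*^jx$ is square summable. By (E), $K_*$ vanishes on the subspace in the first claim.

Each member of a past satisfies $X_j=\mathcal R^M(X_{j+M})\succeq\mathcal R^M(0)$ for all $M$. Hence $X_j\succeq P_*$, and (4) proves the second claim.

If $\rho(A)\le1$, the first claim gives $\rho(F_*)\le1$. By the second claim and (8), the sequence $(X_0-P_*)^{1/2}F_*^{-j}B$ is square summable. Fact (E) and controllability give $X_0=P_*$. ∎

The main estimate follows. Each $o(1)$ denotes a matrix tending to zero. Its position in a product matters, because $\Phi$ can be very ill-conditioned.

**Lemma 6.** *Let $(A_i,B_i,K_i)$ satisfy Assumption 1 with a common $\delta$, and let $(A_i,B_i)$ converge to a controllable pair. Suppose that*
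$$R_i=I,\qquad K_i=\kappa_i(P_i),\qquad P_i=\mathcal R_i^{M_i+i}(H_i),$$
*where the integers $M_i\ge0$ are arbitrary. Along a subsequence, $P_i$ and $\mathcal R_i(P_i)$ converge to some $\bar P\succ0$, and $\mathcal R_i$ has a fixed point converging to $\bar P$. Drop the index, call this fixed point $P_*$, and put $\Phi=F_*^M$. Then*
$$\|K-K_*\|=o(\|F^M\|^2), \tag{10}$$
$$P-J_M=\Phi^T(\bar P+o(1))\Phi. \tag{11}$$

*Proof.* **a) The limit.** By (2), $\det S(P)\le\delta^{-n}$ and $|\det A|\ge\delta^n$. Since $S(P)\succeq I$, the matrix $B^TPB$ is bounded. The limiting state matrix is invertible and has spectral radius at most one.

By Lemmas 4 and 5, we may assume that $Q$ converges and that $P$ converges to the unique matrix $\bar P$ with a past. This matrix is a fixed point. The same lemmas show that $H'=\mathcal R^i(H)$ also tends to $\bar P$.

In the limit,
$$\bar P=\bar Q+\bar K^T\bar K+\bar F^T\bar P\bar F.$$
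The kernel of $\bar P$ is therefore invariant under $\bar F$ and annihilated by $\bar K$. A nonzero kernel would give $\bar A$ and $\bar F$ a common eigenvalue. Their spectra are at least $\delta$ apart, so $\bar P\succ0$.

The derivative of $X\mapsto\mathcal R(X)-X$ at the limit is $\Delta\mapsto\bar F^T\Delta\bar F-\Delta$. It is invertible because $\rho(\bar F)<1$. The implicit function theorem supplies fixed points $P_*\to\bar P$.

**b) Comparison of powers.** All matrices sufficiently near $\bar F$ have powers bounded by one decaying geometric sequence. Thus $\Phi$ and $W_M$ are uniformly bounded. Since $P=\mathcal R^M(H')$ and $H'-P_*\to0$, equations (4) and (5) give
$$P=P_*+\Phi^TY\Phi,\qquad Y\to0,$$
$$K-K_*=X\Phi,\qquad X=S(P)^{-1}B^T\Phi^TYF_* .$$
In particular, $\|X\|=o(\|\Phi\|)$ and $X\to0$.

Put $G=F_*-\Phi BX$. Then $G\to\bar F$. Since $F=F_*-BX\Phi$, we have $\Phi F=G\Phi$, and hence
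$$(K-K_*)F^j=XG^j\Phi. \tag{12}$$
Telescoping the difference of powers yields
$$F^M=\Big(I-\sum_{j<M}F_*^{M-1-j}BXG^j\Big)\Phi=(I+o(1))\Phi. \tag{13}$$
Together with $\|K-K_*\|=o(\|\Phi\|^2)$, this proves (10).

**c) Comparison of costs.** Sum (3), with the matrix $P_*$, along the feedback $u=-Kx$. By (12),
$$J_M=P_*-(F^M)^TP_*F^M+\Phi^T\Big(\sum_{j<M}(XG^j)^TS_*XG^j\Big)\Phi .$$
The sum in parentheses tends to zero. Subtracting from $P=P_*+\Phi^TY\Phi$ and using (13) proves (11). ∎

## Appendix D: Proof of Theorem 2

A fixed feedback costs at least as much as the optimal policy, so $J_M\succeq\mathcal R^M(0)$. Lemma 1 and (1) therefore give $\hat d\le d$.

Suppose that no constant $C(n,\delta)$ exists. Then there are instances satisfying Assumption 1 for which $M_i=\hat d(K_i)$ is finite and $d(K_i)>M_i+i$. Choose weights with
$$K_i=\kappa_i(P_i),\qquad P_i=\mathcal R_i^{M_i+i}(H_i).$$
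Passing to a subsequence, we may assume that $m\le n$ is constant.

Changes of state and input coordinates preserve $d$, $\hat d$ and Assumption 1. Choose coordinates in each instance so that
$$R=I,\qquad \sum_{j<n}A^jBB^T(A^j)^T=I. \tag{14}$$
Then $\|A^jB\|\le1$ for $j<n$. The Cayley–Hamilton theorem and $\rho(A)\le1$ give $\|A^nB\|\le2^n$. Consequently,
$$AA^T=\sum_{j=1}^nA^jBB^T(A^j)^T$$
is bounded. A subsequence of the plants converges, and its limit is controllable by (14).

Lemma 6 now gives $P_i\succ J_{M_i}$ for large $i$. Lemma 1 gives $\mathcal T_{M_i}\succ0$, and (1) gives the remaining constraint. Problem 2 is thus feasible at $M_i+1$, contradicting the definition of $M_i$. ∎

## Appendix E: Proofs of Theorems 3 and 4

**Lemma 7.** *Suppose that $P,Q,E\succeq0$ and $R\succ0$ satisfy $RK=B^TPF$ and*
$$P+E=Q+K^TRK+F^TPF,\qquad \sum_{j<M}(F^j)^TEF^j\preceq(F^M)^TPF^M.$$
*Then $d(K)\ge M+1$.*

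*Proof.* Telescoping the equality gives $J_M\preceq P$. Since $\mathcal R(P)=P+E$, identity (3) gives
$$\mathcal T_M(u)=\sum_{k<M}\big(x_k^TEx_k+\|u_k+Kx_k\|^2_{S(P)}\big).$$
If this vanishes, then $0=x_M=F^Mx_0$. By (2), this forces $x_0=0$ and $u=0$. Problem 2 is therefore feasible at $M+1$. ∎

*Proof of Theorem 3.* **a) Upper bound.** Suppose that $d(K_i)>\tau(K_i)+i$ along a sequence. Scale the weights so that $R_i=1$, and apply Lemma 6 to the fixed plant with $M_i=\tau(K_i)$.

The function $\varepsilon$ is Lipschitz near the stabilizing limit gain, and $\varepsilon(K_*)\le0$ by Lemma 2. Thus (10) gives $\varepsilon(K)=o(\|F^M\|^2)$. This contradicts $0<\|F^M\|^2\le\varepsilon(K)$.

**b) Lower bound.** The gains satisfying Assumption 1 and $D(0)>0$ form a compact set, since a single-input gain depends affinely on the coefficients of $\phi$. All constants below are uniform on this set and independent of $M$.

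The powers of $F$ decay uniformly. The pair $(K,F)$ is observable, because $A$ and $F$ share no eigenvalue. Hence, for some $c>0$,
$$\sum_{j\ge0}(F^j)^TK^TKF^j\succeq cI .$$
After decreasing $c$, we also have
$$\|F^Mv(z)\|^2\ge c\|F^M\|^2\qquad(|z|=1).$$
Indeed, $F^MF^jB=F^j(zI-F)F^Mv(z)$, and the matrix $[B,\dots,F^{n-1}B]$ has a uniformly bounded inverse.

Take $E=t(F^M)^TF^M$. Since $s-|D|^{-2}\ge-s\varepsilon(K)$, condition (9) holds whenever
$$s\varepsilon(K)\le tc\|F^M\|^2.$$
Lemma 3 then provides $Q$ and $P$, with $P\succeq(c-O(t))I$. Moreover,
$$\sum_{j<M}(F^j)^TEF^j\preceq O(t)\,(F^M)^TF^M.$$
For a sufficiently small fixed $t>0$, Lemma 7 applies. Since $s$ is bounded, there is $c_1>0$ such that
$$\varepsilon(K)\le c_1\|F^M\|^2\ \Longrightarrow\ d(K)\ge M+1 .$$

Choose an integer $C_1$ with $\|F^{C_1}\|^2\le c_1$ throughout the compact set. If $M=\tau(K)-1-C_1\ge0$, then
$$\varepsilon(K)<\|F^{\tau(K)-1}\|^2\le c_1\|F^M\|^2.$$
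Hence $d(K)\ge\tau(K)-C_1$. If $M<0$, this bound is trivial. ∎

*Proof of Theorem 4.* Suppose that $d(K)=\infty$. Choose weights for each horizon $i+1$, normalize as in (14), and apply Lemma 6 with $M_i=0$. Both $P$ and $\mathcal R(P)$ tend to $\bar P\succ0$. For any $\epsilon>0$ and large $i$,
$$F^TPF+K^TRK\preceq\mathcal R(P)\preceq(1+\epsilon)P.$$
Returning to the original coordinates gives (7).

Conversely, fix $M$ and take a solution of (7) with $\epsilon\le1$. Choose coordinates in which $P=I$. Then $\|F\|^2\le2$, so $F^TF\succeq\mu I$, where $\mu=2^{1-n}(\det F)^2>0$ does not depend on $\epsilon$. Put
$$E=\epsilon I,\qquad Q=(1+\epsilon)I-F^TF-K^TRK\succeq0.$$
Lemma 7 applies as soon as $\epsilon2^M\le\mu^M$. Since $M$ is arbitrary, $d(K)=\infty$. ∎

## Appendix F: Proof of Theorem 5

Let $K_*$ be any stationary gain, with closed-loop polynomial $\phi_*$. Put $h_j=(K-K_*)F_*^{-j}B$. Near the origin,
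$$D_2(z):=\frac{\phi(z)}{\phi_*(z)}=1-\sum_{j\ge1}h_jz^{j-1}.$$
The sequence $h_j$ is square summable exactly when this rational function has no pole in $|z|\le1$. In that case, Parseval's identity gives
$$\langle|D_2|^2\rangle-D_2(0)=\sum_{j\ge1}h_j^2-h_1. \tag{15}$$

**a) Necessity.** Choose weights for each horizon, scaled so that $R=1$. By (2), $B^TPB=1/D(0)-1$ is the same for all of them. Lemma 4 supplies a weight $Q$ and a matrix $X_0$ with a past such that $K=\kappa(X_0)$.

Take $P_*$ from Lemma 5. By that lemma and (4), $K-K_*$ is a final-state only gain for $(F_*,B)$ at every horizon. Theorem 1 gives $\sum_jh_j^2\le h_1$, which also holds trivially if $K=K_*$.

Factor $\phi_*=\phi_1a_2$, where $a_2$ collects the roots in $|z|>1$. By Lemma 5, $a_2$ divides $a$. Since $\phi/\phi_*$ has no pole in the closed disc, $\phi_1$ divides $\phi$. This defines $a_1$ and $\phi_2$.

Now $D_1=\phi_*/a$ is the return difference of $K_*$, so Lemma 2 gives the first condition. Equation (15) gives the second.

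**b) Sufficiency.** By pole placement, choose $K_*$ with closed-loop polynomial $\phi_1a_2$. Its return difference is $D_1$. Lemma 2 shows that it is stationary, with some fixed point $P_*\succeq0$. If $K=K_*$, we are done.

Otherwise, controllability and the invertibility of $F_*$ imply that infinitely many $h_j$ are nonzero. By (15), every finite sum satisfies $\sum_{j\le N}h_j^2<h_1$. Theorem 1 supplies $\Delta_N\succeq0$ with
$$K-K_*=\kappa_*(\mathcal R_*^{N-1}(\Delta_N)).$$
By (4), the terminal weight $H=P_*+\Delta_N$ produces $K$ at horizon $N$. ∎

## Appendix G: Proof of Theorem 6

We reduce from PARTITION, which is NP-complete [16]: given positive integers $c_1,\dots,c_k$ with sum $\sigma$, decide whether some subset has sum $\sigma/2$.

**a) Two linear constraints.** On the index set $\{1,\dots,k,+,-\}$, define
$$(p_j,q_j)=(-2c_j,\,2c_j)\quad(1\le j\le k),$$
$$(p_+,q_+)=(\sigma+\tfrac12,\ \sigma+1),\qquad (p_-,q_-)=(-\sigma-1,\ -\sigma-\tfrac12).$$
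Write $p(J)$ and $q(J)$ for sums over an index set $J$.

If a partition exists, let $J$ consist of one part and the index $+$. Then $p(J)=\tfrac12$ and $q(J^c)=-\tfrac12$.

Conversely, suppose that $p(J)\ge0$ and $q(J^c)\le0$. Twice the sum of the $c_j$ on either side is then at most $\sigma+\tfrac12$. By integrality, the two sides form a partition. All the numbers are multiples of $\tfrac12$, so in a negative instance every $J$ satisfies
$$p(J)\le-\tfrac12\quad\text{or}\quad q(J^c)\ge\tfrac12. \tag{16}$$

**b) The plant and gain.** Put $\zeta=z-\tfrac12$ and $\Lambda=\sum_j(|p_j|+|q_j|)$. Let $t=t_0/\Lambda^2$, where $t_0>0$ is a sufficiently small absolute rational constant. Define
$$\psi_j=\zeta^2+t(\alpha_j\zeta+\beta_j),\qquad \alpha_j=\frac{7q_j-3p_j}{6},\qquad \beta_j=\frac{q_j-p_j}{4}\ge\frac18 .$$
For small $t_0$, each $\psi_j$ has two nonreal roots inside the unit disc. In particular, it is irreducible over $\mathbb R$ and $\psi_j(0)>0$.

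Let $n=2k+4$, $a=(z-2)^n$ and $\phi=\prod_j\psi_j$. In controllable companion form, the corresponding rational data $(A,B,K)$ can be computed in polynomial time, and $K$ is stabilizing.

The factorizations in Theorem 5 are given by $\phi_1=\prod_{j\in J}\psi_j$ and $a_1=(z-2)^{2|J|}$. On the unit circle, $|z-2|=2|\zeta|$. The squared modulus of $\psi_j/(z-2)^2$, divided by the value of this function at zero, is therefore
$$f_j=\frac{|1+t(\alpha_j/\zeta+\beta_j/\zeta^2)|^2}{1+t(4\beta_j-2\alpha_j)} .$$
By Theorem 5, $d(K)=\infty$ exactly when some $J$ satisfies
$$\prod_{j\in J}f_j\ge1\ \text{ on }|z|=1,\qquad \Big\langle\prod_{j\notin J}f_j\Big\rangle\le1. \tag{17}$$

**c) Expansion.** Uniformly over all subsets $J$ and all points of the circle,
$$\prod_{j\in J}f_j=1+t\sum_{j\in J}g_j+O(t^2\Lambda^2),$$
$$g_j=2\operatorname{Re}\Big(\frac{\alpha_j}\zeta+\frac{\beta_j}{\zeta^2}\Big)+2\alpha_j-4\beta_j .$$
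The implied constant is absolute. Choose $t_0$ so that the remainder has modulus at most $t/9$.

Put $y=|\zeta|^{-2}$. Then $y\ge4/9$, with equality at $z=-1$. Using
$$\operatorname{Re}\zeta^{-1}=\tfrac34y-1,\qquad \operatorname{Re}\zeta^{-2}=\tfrac98y^2-4y+2,\qquad \langle\zeta^{-1}\rangle=\langle\zeta^{-2}\rangle=0,$$
we obtain
$$g_j=y\Big(p_j+(q_j-p_j)\frac{9y-4}{16}\Big),\qquad \langle g_j\rangle=\frac43q_j .$$

In a positive instance, the set $J$ from part a) satisfies $\sum_Jg_j\ge2/9$ everywhere and $\langle\sum_{J^c}g_j\rangle=-2/3$. Thus (17) holds.

In a negative instance, (16) shows that every $J$ has either $\sum_Jg_j(-1)\le-2/9$ or $\langle\sum_{J^c}g_j\rangle\ge2/3$. Thus (17) fails. Hence $d(K)=\infty$ if and only if a partition exists. ∎

## References

[1] C. Qu, J. He, and X. Duan, "Observation-based optimal control law learning with LQR reconstruction," arXiv:2312.16572, 2023.

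[2] R. E. Kalman, "When is a linear control system optimal?" *Journal of Basic Engineering*, vol. 86, 1964.

[3] J. L. Willems and H. Van de Voorde, "The return difference for discrete-time optimal feedback systems," *Automatica*, vol. 14, 1978.

[4] K. Sugimoto and Y. Yamamoto, "Solution to the inverse regulator problem for discrete-time systems," *International Journal of Control*, vol. 48, 1988.

[5] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[6] H. Zhang, J. Umenberger, and X. Hu, "Inverse optimal control for discrete-time finite-horizon linear quadratic regulators," *Automatica*, vol. 110, 2019.

[7] C. Yu, Y. Li, H. Fang, and J. Chen, "System identification approach for inverse optimal control of finite-horizon linear quadratic regulators," *Automatica*, vol. 129, 2021.

[8] M. Yu and Y.-H. Ni, "Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics," arXiv:2608.11932, 2026.

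[9] Z. Jin, J. Li, and D. Fridovich-Keil, "Characterizing identifiability and generalization for inverse receding-horizon linear-quadratic regulator problems," arXiv:2609.14053, 2026.

[10] S. Di Cairano and A. Bemporad, "Model predictive control tuning by controller matching," *IEEE Transactions on Automatic Control*, vol. 55, 2010.

[11] M. Zanon and A. Bemporad, "Constrained controller and observer design by inverse optimality," arXiv:2003.10166, 2020.

[12] M.-A. Poubelle, R. R. Bitmead, and M. Gevers, "Fake algebraic Riccati techniques and stability," *IEEE Transactions on Automatic Control*, vol. 33, 1988.

[13] A. Couthures, G. Bianchin, and J. M. Hendrickx, "Performance estimation reveals worst-case limitations of finite-horizon LQR," arXiv:2612.24277, 2026.

[14] R. R. Bitmead and M. Gevers, "Riccati difference and differential equations: Convergence, monotonicity and stability," in *The Riccati Equation*. Springer, 1991.

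[15] F. M. Callier, J. Winkin, and J. L. Willems, "Convergence of the time-invariant Riccati differential equation and LQ-problem: Mechanisms of attraction," *International Journal of Control*, vol. 59, 1994.

[16] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.
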